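# How Many Log-Determinants Does the Multivariate Gaussian Rate-Distortion Function Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The rate-distortion (RD) function of an $n$-dimensional Gaussian source is often replaced by a regularized log-determinant of its covariance matrix. Huang, Yan, Dai, and Tang improved this approximation by spending several log-determinant evaluations to tune the regularization parameter. This paper determines how far such improvements can go. We set the distortion to a fixed fraction of the total variance, and consider all deterministic methods that see the covariance only through its trace and $k$ exact evaluations at adaptively chosen parameters. For nonnegative real parameters, the smallest worst-case error is $(\beta/2+o(1))k^{-2}$ nats per dimension as $k\to\infty$ and $n/k\to\infty$. Here $\beta\in(0.21,1/\pi]$ is the Bernstein constant of $u|u|$. Parameters fixed in advance attain this error, so adaptive tuning gains nothing to first order in the worst case. With complex parameters, the smallest error is $\exp(-\Theta(\sqrt k))$ for $n\ge4k+6$. Thus, for large $n$ and small $\varepsilon$, accuracy $\varepsilon$ per dimension takes $\Theta(\min\{n,\varepsilon^{-1/2}\})$ real evaluations, but only $\Theta(\min\{n,\log^2(1/\varepsilon)\})$ complex ones.

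**Key words:** Bernstein Constant, Log-Determinant, Lower Bounds, Multivariate Gaussian Distribution, Rate-Distortion

## 1 Introduction

The RD function $R(D)$ gives the least rate at which a source can be described with distortion $D$. For a Gaussian vector with covariance $\Sigma$ and squared error, it is obtained by reverse water-filling on the eigenvalues of $\Sigma$ [1]. In learning applications, a smooth matrix formula is more convenient. Ma et al. [2] used the member $\alpha=1$ of the family

$$R_\alpha(D)=\frac12\log\det\Big(\alpha I+\frac nD\Sigma\Big),\tag{1}$$

and ReduNet [3] is built on that choice.

Huang, Yan, Dai, and Tang [4] instead find, by bisection, the parameter $\alpha^*$ with $R_{\alpha^*}(\operatorname{tr}\Sigma)=0$. They prove that the error of $R_{\alpha^*}(D)$ per dimension lies between $\frac12\log(1/\kappa)$ and $\frac12\log(2-1/\kappa)$, where $\kappa$ is the condition number. However, more bisection steps do not remove this error. If half of the eigenvalues are zero and the others are equal, then $\alpha^*=\sqrt2-1$, and the error tends to $\frac14\log(2\sqrt2-2)\approx-0.047$ as $D\to0$.

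This raises the question of what the best use of $k$ log-determinants can achieve. We allow any deterministic rule for choosing the parameters and any way of combining the answers. For a fixed ratio $\operatorname{tr}(\Sigma)/D>1$, the contributions are:

1. With real parameters $\alpha\ge0$, the minimax error per dimension is $(\beta/2+o(1))k^{-2}$ as $k\to\infty$ and $n/k\to\infty$. The lower bound covers adaptive methods. The matching method is nonadaptive, needs no bound on $\kappa$, and places almost all of its parameters next to $\alpha=1$.

2. With complex parameters, the minimax error is $\exp(-\Theta(\sqrt k))$ for $n\ge4k+6$. The slow rate $k^{-2}$ is therefore caused by keeping the regularization real.

We know of no earlier lower bound for this problem. The closest work concerns moments. Kong and Valiant [5] and Jin et al. [6] study how well moments determine a bounded spectrum, Sao [7] studies what they reveal about a log-determinant, and Cai and Low [8] obtain a Bernstein constant in a statistical minimax risk. Dereziński, Epperly, and Meyer [9] derive lower bounds for spectral sums from polynomial inapproximability, with matrix-vector products as queries.

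Moment matching suggests the order $k^{-2}$ for a fixed list of moments. Here, however, the method chooses its test functions after seeing exact answers. The classical theorem that adaptivity does not help concerns linear problems on symmetric convex sets [10], and does not apply. The main new step is to construct one spectral distribution that is nearly worst for every choice of parameters at once. We pass from measures to matrices by the topological method of Bondarenko, Radchenko, and Viazovska [11] and Kane [12]. The complex case uses Newman's rational function [13] and contour integration, as in pole expansions for electronic structure [14].

Section 2 defines the model and the constant $\beta$. Section 3 proves the lower bound, and Section 4 gives the matching choice of parameters. Section 5 treats complex parameters, and Section 6 concludes.

## 2 Preliminaries

Logarithms are natural. The letter $C$ denotes a constant that may change between occurrences. It is absolute unless a dependence is indicated. We write $f_\pm=\max\{\pm f,0\}$.

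### 2.1 Reverse Water-Filling

Put $A=n\Sigma/D$ and $m=\operatorname{tr}(\Sigma)/D$. We assume $m>1$, since otherwise $R(D)=0$. For a compactly supported probability measure $\mu$ on $[0,\infty)$ with mean $m$, let

$$d_\mu(L)=\int\min\{x,L\}\,d\mu(x).$$

The water level $L_\mu\ge1$ is the unique solution of $d_\mu(L)=1$. If $\mu$ is the empirical eigenvalue distribution of $A$, reverse water-filling [1] gives

$$\frac{R(D)}n=r(\mu):=\frac12\int\big(\log(x/L_\mu)\big)_+\,d\mu(x).$$

Let $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\log x$ for $x\ge1$, and set

$$G_\mu(L)=\int\phi(x/L)\,d\mu(x)-\frac1L.$$

**Lemma 1** We have $G_\mu'(L)=(1-d_\mu(L))/L^2$ and $2r(\mu)=G_\mu(L_\mu)=\max G_\mu$. If $\nu$ is another such measure, $\bar L\ge1$, and $L=\min\{L_\nu,\bar L\}$, then

$$\int\phi(x/L_\mu)\,d(\nu-\mu)\le2r(\nu)-2r(\mu)\le\int\phi(x/L)\,d(\nu-\mu)+\frac1{\bar L}.\tag{2}$$

*Proof.* The derivative follows from $x\phi'(x/L)=\min\{x,L\}$, and it changes sign at $L_\mu$. The maximum value follows from $\phi(x)=(\log x)_++\min\{x,1\}$. The left inequality in (2) is $2r(\nu)\ge G_\nu(L_\mu)$. For the right one, $G_\nu'(t)\le t^{-2}$ gives $2r(\nu)\le G_\nu(L)+1/\bar L$, while $2r(\mu)\ge G_\mu(L)$. ∎

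### 2.2 Log-Determinant Methods

A *$k$-query method* knows $n$, $D$, and $\operatorname{tr}\Sigma$. It chooses $\alpha_1,\dots,\alpha_k\ge0$, each as a function of the earlier answers, and receives the exact values $R_{\alpha_j}(D)$. Its output $\widehat R$ is an arbitrary function of the answers. Define

$$E_k(n,m)=\inf_{\text{methods}}\ \sup_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=mD}\frac{|\widehat R-R(D)|}{n}.$$

Every quantity $\frac12\log\det(aI+b\Sigma)$ with $a\ge0$ and $b>0$ differs from some $R_\alpha(D)$ by a known constant. Hence the model contains the formula of Ref. [2], the bisection method of Ref. [4], and every combination of $k$ such log-determinants.

We define $E_k^{\mathbb C}(n,m)$ in the same way with $\alpha_j\in\mathbb C\setminus(-\infty,0)$. The answer is then $\frac12\sum_i\log(\alpha_j+x_i)$, where the $x_i$ are the eigenvalues of $A$ and the principal branch is used.

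### 2.3 The Constant $\beta$

Let $\mathcal H$ be the set of finite real measures on $\mathbb R$ whose Fourier transforms vanish on $(-1,1)$, with the total variation norm. Define

$$J(\eta)=\frac4\pi\int_1^\infty\frac1{\xi^3}\int\sin(\xi u)\,d\eta(u)\,d\xi,\qquad \beta=\sup_{\eta\in\mathcal H,\ \|\eta\|\le1}J(\eta).\tag{3}$$

Call $\eta$ *regular* if it has a density $\operatorname{Re}\Psi'$, where $\Psi(u)=\int\psi(\xi)e^{i\xi u}d\xi$ and $\psi\in C_c^\infty(1,\infty)$. All moments of a regular $\eta$ vanish. The identity $u|u|=\frac4\pi\int_0^\infty(\xi u-\sin\xi u)\xi^{-3}d\xi$ then gives

$$J(\eta)=-\int u|u|\,\eta(u)\,du=-2\int u_+^2\,\eta(u)\,du.\tag{4}$$

Thus (3) is the dual form of the Bernstein constant for approximating $u|u|$ by entire functions of exponential type one; see Ref. [15] for such constants. Only definition (3) is used below.

**Lemma 2** The supremum in (3) can be restricted to regular $\eta$, and $0.21<\beta\le1/\pi$.

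*Proof.* Fix a Schwartz function $\omega$ with $0\le\omega\le\omega(0)=1$ whose Fourier transform is supported in $[-1,1]$. Given $\eta\in\mathcal H$, take its image under $u\mapsto u/(1+2\delta)$, multiply by $\omega(\delta u)$, and convolve with the probability density proportional to $\omega(u/\delta)$. The norm does not increase. The resulting Fourier transform is smooth and compactly supported in $|\xi|\ge1+\delta$, so the result is regular. As $\delta\to0$, the Fourier transforms converge pointwise and boundedly, so $J$ converges.

Next, $\xi^{-3}=\frac12\int_0^\infty t^2e^{-t\xi}dt$ gives

$$J(\eta)=\frac2\pi\int_0^\infty t^2\int\frac{u}{t^2+u^2}\,d\eta(u)\,dt.$$

We use a classical approximation of simple fractions (cf. Ref. [16]). The function

$$\frac{u}{t^2+u^2}-\frac{e^{-t}}{2t}\cdot\frac{(t^2-u^2)\sin u+2tu\cos u}{t^2+u^2}$$

is entire of type one and bounded on $\mathbb R$, so every regular $\eta$ annihilates it. The last fraction has modulus at most one. Hence $\beta\le\frac1\pi\int_0^\infty te^{-t}dt=1/\pi$.

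For the lower bound, take the density

$$\eta(u)=\int_1^\infty(\xi-1)e^{-2(\xi-1)}\sin(\xi u)\,d\xi=\frac{\operatorname{Im}b(u)}{4+u^2},\qquad b(u)=e^{iu}\frac{2+iu}{2-iu}.$$

The function $b$ is bounded and analytic in the upper half-plane, has modulus one on $\mathbb R$, and vanishes at $2i$. It is therefore uniformly distributed on the unit circle under the Poisson density $2/(\pi(4+u^2))$. This gives $\|\eta\|=1$. By Fourier inversion,

$$J(\eta)=4\int_0^\infty\frac{se^{-2s}}{(1+s)^3}\,ds=6-16e^2\int_2^\infty\frac{e^{-s}}s\,ds=0.2187\ldots\qquad∎$$

We also use three standard facts [17].

- **Jackson's theorem.** A function on $[0,1]$, or on the circle, with an $H$-Lipschitz derivative is within $CH/N^2$ of an algebraic, respectively trigonometric, polynomial of degree $N$.
- **Bernstein's inequality.** Trigonometric polynomials of degree $N$ satisfy $\|p'\|_1\le N\|p\|_1$.
- **De la Vallée Poussin means.** There is a convolution operator $S_N$ of $L^1$ norm at most $3$ whose multipliers lie in $[0,1]$, equal one for $|j|\le N$, and vanish for $|j|\ge2N$.

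## 3 A Lower Bound for Real Parameters

We fix a spectral distribution and let the method ask its questions. We then change the distribution without changing any answer, and finally replace both distributions by matrices.

### 3.1 Fixing the Trace and the Water Level

Put $\gamma=\frac12\min\{1,m-1\}$.

**Lemma 3** Let $0<p<1$, and let $\sigma_0$ be a compactly supported probability measure on $(0,\infty)$ with $\int|s-1|\,d\sigma_0\le\gamma$. There are $L\in[1,2]$ and $X\in[L,m/p]$ with the following property. For any compactly supported probability measure $\sigma$ on $(0,\infty)$ with the same mean as $\sigma_0$, the measure

$$\bar\sigma=p\,\delta_X+(1-p)\cdot(\text{image of }\sigma\text{ under }s\mapsto Ls)$$

has mean $m$, and

$$r(\bar\sigma)-r(\bar\sigma_0)\ge\frac{1-p}2\int\phi\,d(\sigma-\sigma_0).\tag{5}$$

*Proof.* Define $L$ and $X$ by

$$L\Big(p+(1-p)\int\min\{s,1\}\,d\sigma_0\Big)=1,\qquad pX+(1-p)L\int s\,d\sigma_0=m.$$

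Then $1\le L\le2$ and $X\le m/p$. Subtracting the equations gives $p(X-L)=m-1-(1-p)L\int(s-1)_+d\sigma_0\ge0$. Hence $L$ is the water level of $\bar\sigma_0$, and (2) gives (5). ∎

The measures $\bar\sigma$ and $\bar\sigma_0$ give the same answer at $\alpha$ exactly when $\int\log(s+\alpha/L)\,d(\sigma-\sigma_0)=0$.

### 3.2 A Perturbation That the Queries Cannot See

Fix $c\in(0,1)$ and a regular $\eta=\operatorname{Re}\Psi'$ with $\|\eta\|=1$ and $J(\eta)>0$. Put $K=k+2$. On the circle, use the variables $\tau\in[-\pi,\pi]$, $\theta=\tau+\pi/2$, and $z=e^{i\theta}$. Parametrize the eigenvalues by

$$s=\frac{1-c\cos\theta}{1+c\cos\theta}=1+2c\tau+O(\tau^2).$$

By Poisson summation,

$$\Psi_K(\tau):=\sum_{l\in\mathbb Z}\Psi(K(\tau+2\pi l))=\frac1K\sum_{j>K}\psi(j/K)e^{ij\tau}.\tag{6}$$

Let $\eta_0=\operatorname{Re}\Psi_K'$ and $w(\tau)=(1+K|\tau|)^{-6}$.

**Lemma 4** Let $t_1,\dots,t_k\ge0$, and let $V$ be the real span of $1$, $s$, and $\log(s+t_j)$, $1\le j\le k$. There is a continuous real function $\eta_1$ on the circle such that

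1. $\int f\eta_1\,d\tau=0$ for all $f\in V$;
2. $|\eta_1-\eta_0|\le C_0w$;
3. $\int\phi(s)\eta_1\,d\tau=c^2J(\eta)K^{-2}+O(K^{-3})$.

The constants depend only on $c$ and $\eta$. In particular, they do not depend on the $t_j$.

*Proof.* Define $q\in(0,1)$ and $a_j\in[-q,q]$ by

$$\frac{2q}{1+q^2}=c,\qquad\frac{2a_j}{1+a_j^2}=c\,\frac{1-t_j}{1+t_j}.$$

Then $s+t_j$ is a constant multiple of $|1-a_jz|^2/|1+qz|^2$. Put $a_{k+1}=a_{k+2}=-q$ and

$$B(z)=\prod_{j=1}^K\frac{z-a_j}{1-a_jz}.$$

On the circle,

$$\frac{d}{d\tau}\log|1-az|^2=\frac{ia}{z-a}-\frac{iaz}{1-az},\qquad s=\frac{(1-qz)(z-q)}{(1+qz)(z+q)}.$$

Hence $Bf'$ extends analytically to the closed unit disk for every $f\in V$, where $f'=df/d\tau$.

Write $B=e^{ib(\tau)}$. Since $b'=\sum_j(1-a_j^2)/(1-2a_j\cos\theta+a_j^2)$, we have

$$0\le b'(0)=\sum_{j=1}^K\frac{1-a_j^2}{1+a_j^2}\le K,\qquad|b''|\le C_cK.\tag{7}$$

The first bound says that no choice of real parameters resolves frequencies above $K$ near $\tau=0$. Let $\ell=\lfloor b'(0)\rfloor$, and define

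$$\Omega(\tau)=e^{i(b(\tau)-b(0)-\ell\tau)},\qquad\eta_1=\operatorname{Re}(\Omega\Psi_K)'.$$

By (6) and $\ell\le K$, we have $\Omega\Psi_K=Bh$ for a polynomial $h(z)$ with $h(0)=0$. Therefore $\int f\eta_1\,d\tau=-\operatorname{Re}\int(Bf')h\,d\tau=0$. This proves property 1.

By (7), $|\Omega-1|\le|\tau|+C_cK\tau^2$ and $|\Omega'|\le1+C_cK|\tau|$. Since $\Psi$ is a Schwartz function, $|\Psi_K|+|\Psi_K'|/K\le C_\eta(1+K|\tau|)^{-8}$. The product rule gives property 2.

Finally, $\phi(s)-s=-2c^2\tau_+^2+O(|\tau|^3)$ on $[-\pi,\pi]$. Both $\int\tau^2w$ and $\int|\tau|^3|\eta_0|$ are $O(K^{-3})$. Properties 1 and 2 thus give

$$\int\phi(s)\eta_1=\int(\phi(s)-s)\eta_1=-2c^2\int\tau_+^2\eta_0+O(K^{-3})=-\frac{2c^2}{K^2}\int u_+^2\eta+O(K^{-3}).$$

Property 3 follows from (4). ∎

### 3.3 From Measures to Matrices

The second half of the next proof follows the method of Refs. [11, 12].

**Lemma 5** Let $V$ be as in Lemma 4, let $M\ge1$ be an integer, and put $W=V+\operatorname{span}\{\cos j\theta:0\le j\le MK\}$. Let $\rho$ be a probability measure on the circle with a continuous density at least $\delta>0$. For every integer $n_0>C_{c,M}K/\delta$, there are points $\tau_1,\dots,\tau_{n_0}$ with

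$$\frac1{n_0}\sum_if(\tau_i)=\int f\,d\rho\qquad\text{for all }f\in W.$$

*Proof.* We first show that

$$\|f'\|_1\le C_1K\|f\|_1\qquad(f\in W),\tag{8}$$

where $C_1$ depends only on $c$ and $M$, and the norms use $d\tau/2\pi$.

The function $z^{MK}Bf'$ is analytic on the closed disk. Its mean modulus on the circle $|z|=q_1:=(1+q)/2$ is therefore at most $\|f'\|_1$. On that circle, $|1/B|\le(2/(q_1-q))^K$. Moving the contour there gives

$$|\widehat{f'}(-j)|\le\Big(\frac2{q_1-q}\Big)^Kq_1^{\,j-MK}\|f'\|_1.$$

The same bound holds at $+j$, because $f'$ is real. For some $N=O_{c,M}(K)$, the absolute values of the coefficients with $|j|>N$ thus sum to at most $\frac12\|f'\|_1$. Consequently $\|f'\|_1\le2\|(S_Nf)'\|_1\le12N\|f\|_1$, which is (8).

Let $W_0=\{f\in W:\int f\,d\rho=0\}$. For $f\in W_0$, let $\pi_f$ be the probability measure on $[-\pi,\pi]$ proportional to $(1+f_+)\rho$. Let $\tau_i(f)$ be its $(i-\frac12)/n_0$ quantile, which depends continuously on $f$.

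Suppose that $\int|f|\,d\rho=2$. Then $\int f_+d\rho=1$, so $\int f\,d\pi_f=\frac12\int f_+^2\,d\rho\ge\frac12$. The distribution functions of $\pi_f$ and of its quantile points differ by at most $1/(2n_0)$. Integration by parts and (8) give

$$\frac1{n_0}\sum_if(\tau_i(f))\ge\frac12-\frac1{2n_0}\int|f'|\,d\tau\ge\frac12-\frac{C_1K}{\delta n_0}>0$$

when $n_0>2C_1K/\delta$.

Give $W_0$ an inner product, and define a continuous vector field $\Gamma$ on it by $\langle\Gamma(f),g\rangle=\sum_ig(\tau_i(f))$. We have shown that $\langle\Gamma(f),f\rangle>0$ on the boundary of the convex body $\int|f|\,d\rho\le2$. Hence $\Gamma$ has Brouwer degree one on this body, and so has a zero. The quantiles at that zero are the required points. ∎

### 3.4 The Bound

**Theorem 1** For every $m>1$ and $\epsilon>0$, there are $k_0$ and $C_{m,\epsilon}$ such that

$$E_k(n,m)\ge\Big(\frac\beta2-\epsilon\Big)\frac1{k^2}\qquad\text{for all }k\ge k_0\text{ and }n\ge C_{m,\epsilon}k.$$

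The bound holds even if $\Sigma$ is known to have condition number at most $C_{m,\epsilon}$.

*Proof.* For $0<\delta<1/20$, define the probability measure

$$d\rho_0=Z^{-1}\big((\eta_0)_-+C_0w+\delta\big)\,d\tau.$$

Its normalizing constant satisfies $Z\to\frac12+2\pi\delta<1$ as $k\to\infty$. Let $\sigma_0$ be its image under $s$. Then $\int|s-1|\,d\sigma_0\le C_c\delta+o(1)$, which is at most $\gamma$ for small $\delta$ and large $k$. Apply Lemma 3 with $p=\lceil\delta n\rceil/n$, which lies in $[\delta,2\delta]$ for $n\ge1/\delta$. The measure $\bar\sigma_0$ does not depend on the method.

Run the method with the answers $\frac n2\int\log(\alpha+x)\,d\bar\sigma_0$. Let $\alpha_1,\dots,\alpha_k$ be its queries, and apply Lemma 4 with $t_j=\alpha_j/L$. Put

$$d\rho_1=d\rho_0+Z^{-1}\eta_1\,d\tau.$$

By properties 1 and 2, this is a probability measure with density at least $\delta$. Let $\sigma_1$ be its image under $s$. Then $\bar\sigma_1$ has mean $m$ and gives the same $k$ answers. By property 3 and (5),

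$$r(\bar\sigma_1)-r(\bar\sigma_0)\ge\Big(\frac{(1-2\delta)c^2J(\eta)}{1+4\pi\delta}-o(1)\Big)\frac1{k^2}.\tag{9}$$

If $n/k$ exceeds a constant depending on $c$, $M$, and $\delta$, Lemma 5 applies to both $\rho_0$ and $\rho_1$ with $n_0=(1-p)n$. In each case, form the diagonal matrix $A$ with entries $Ls(\tau_i)$ and $pn$ further entries $X$. Both matrices have trace $mn$ and reproduce all $k$ answers. The method therefore returns the same output on both. Their condition numbers are bounded in terms of $c$, $\delta$, and $m$.

It remains to compare the rates. The function $v\mapsto\phi(e^v)$ has first and second derivatives bounded by one. Hence, for every $L'>0$, the even function $\theta\mapsto\phi(Ls/L')$ has a $C_c$-Lipschitz derivative. By Jackson's theorem, it is within $C_c(MK)^{-2}$ of $W$. Discretization thus changes $G$ uniformly, and so changes $r$, by at most $C_c(MK)^{-2}$.

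Choose $J(\eta)$ close to $\beta$ and $c$ close to one, then $\delta$ small, then $M$ large, and finally $k$ large. By (9), the rates of the two matrices differ by at least $(\beta-2\epsilon)k^{-2}$ per dimension. The common output misses one of them by at least half of this amount. ∎

## 4 An Optimal Choice of Parameters

A *$(T,K)$-block* consists of the $K$ parameters $T(1+jh)$, $0\le j<K$. Put $y=T/(x+T)\in(0,1]$, so that

$$\log(x+T(1+jh))=\log(x+T)+\log(1+jhy).$$

For $1\le i<K$, the $i$-th finite difference in $j$, divided by $h^i$, tends uniformly to $(-1)^{i-1}(i-1)!\,y^i$ as $h\to0$. We can therefore fix $h>0$, depending only on $K$ and $k$, such that any probability measures $\mu,\nu$ with equal answers on the block satisfy

$$\int\log\Big(1+\frac xT\Big)d(\nu-\mu)=0,\qquad\Big|\int P(y)\,d(\nu-\mu)\Big|\le k^{-3}\max_{[0,1]}|P|\tag{10}$$

for every polynomial $P$ of degree less than $K$.

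**Lemma 6** Suppose that $\mu,\nu$ agree on a $(T,K)$-block with $K\ge3$, that $T\le L\le4T$, and that $d_\nu(L)\le1$. Then

$$\int\phi(x/L)\,d(\nu-\mu)\le C\Big(\frac1{TK^2}+\frac1{k^3}\Big).$$

*Proof.* With $a=T/L$, the function $F=\phi(x/L)-\log(1+x/T)$ equals

$$F=\begin{cases}1+\log a+\log(1-y),&y\le a/(1+a),\\ a(1-y)/y+\log y,&y\ge a/(1+a).\end{cases}\tag{11}$$

Thus $F/(1-y)$ is bounded and has a Lipschitz derivative on $[0,1]$, uniformly for $a\in[\frac14,1]$. Jackson's theorem gives a uniformly bounded polynomial $P$ of degree less than $K$ with $|F-P|\le C(1-y)/K^2$.

Since $1-y\le\min\{x,L\}/T$, we have $\int(1-y)\,d\nu\le1/T$. By (10), $\int(1-y)\,d\mu\le1/T+k^{-3}$. Applying (10) to $P$ completes the proof. ∎

For bounded water levels, the exact constant is needed.

**Lemma 7** Fix $L_0>1$, and let $K\to\infty$ with $K\le k$. Uniformly over all $\mu,\nu$ that agree on a $(1,K)$-block and all $L\in[1,L_0]$ with $d_\nu(L)\le1$,

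$$\int\phi(x/L)\,d(\nu-\mu)\le\frac{2\beta+o(1)}{K^2}.$$

*Proof.* It suffices to show that every sequence of such triples $(\mu,\nu,L)$ has a subsequence satisfying the bound. Substitute $x=\tan^2(\theta/2)$, so that $y=(1+\cos\theta)/2$, and regard the measures as living on $[0,\pi]$. Then (10) applies to cosine polynomials of degree less than $K$. The point $\theta_L$ corresponding to $x=L$ stays away from $0$ and $\pi$.

By (11) with $T=1$, $F$ is an even periodic $C^1$ function of $\theta$. It is piecewise smooth, uniformly in $L$, with breaks only at $\pm\theta_L$. The second derivative of $\phi(e^v)$ jumps by $-1$ at zero, and $(d\log x/d\theta)^2=(1+x)^2/x$. Hence $F''$ jumps by $-\Delta$ at $\theta_L$, where $\Delta=(1+L)^2/L$. Integration by parts shows that the $j$-th cosine coefficient of $F$ is

$$-\frac{2\Delta\sin j\theta_L}{\pi j^3}+O(j^{-4}).\tag{12}$$

Take a smooth $\chi$ that vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$, and put

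$$g(u)=\frac4\pi\int_0^\infty\chi(\xi)\xi^{-3}\sin(\xi u)\,d\xi.$$

This function is continuous and decays faster than every power. Moreover, $\int g\,d\eta=J(\eta)$ for $\eta\in\mathcal H$. Poisson summation gives

$$\sum_lg(K(\theta+2\pi l))=\frac{4K^2}\pi\sum_{j\ge1}\chi(j/K)\frac{\sin j\theta}{j^3}.$$

Combine this with (12) and $-2\sin j\theta_L\cos j\theta=\sin j(\theta-\theta_L)-\sin j(\theta+\theta_L)$. Uniformly on $[0,\pi]$, we get

$$F(\theta)=P(\theta)+\frac{\Delta}{4K^2}\,g(K(\theta-\theta_L))+o(K^{-2}),$$

where $P$ is a uniformly bounded cosine polynomial of degree less than $K$. Let $\eta_K$ be the image of $\nu-\mu$ under $u=K(\theta-\theta_L)$. By (10),

$$K^2\int\phi(x/L)\,d(\nu-\mu)=\frac\Delta4\int g\,d\eta_K+o(1).\tag{13}$$

Pass to a subsequence on which $L\to L_*$, the measures $\eta_K$ converge weak-* to some $\eta$, and $\mu,\nu$ converge weakly on $[0,\pi]$. By (10), the last two have the same limit $\nu_*$.

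We claim that $\eta\in\mathcal H$. Let $f$ be a Schwartz function with Fourier transform compactly supported in $(-1,1)$. Then $\sum_{l,\pm}f(K(\pm\theta-\theta_L+2\pi l))$ is a uniformly bounded cosine polynomial of degree less than $K$. On $[0,\pi]$ it equals $f(K(\theta-\theta_L))+o(1)$. Hence $\int f\,d\eta=0$, which proves the claim.

For every closed neighborhood $U$ of $\theta_{L_*}$, we have $\|\eta\|\le\limsup(\mu+\nu)(U)\le2\nu_*(U)$. The condition $d_\nu(L)\le1$ passes to the limit and gives $L_*\nu_*(\{\theta_{L_*}\})\le1$. Thus $\|\eta\|\le2/L_*$. The limit of (13) is therefore at most

$$\frac{(1+L_*)^2}{4L_*}\cdot\frac{2\beta}{L_*}\le2\beta.\qquad∎$$

**Theorem 2** For every $\epsilon>0$, there is $k_0$ such that

$$E_k(n,m)\le\Big(\frac\beta2+\epsilon\Big)\frac1{k^2}\qquad\text{for all }k\ge k_0,\ n\ge1,\ m>1.$$

This is achieved with parameters that depend only on $k$ and $\epsilon$.

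*Proof.* Fix a small $\delta>0$, and choose $j_0$ with $\sum_{j\ge j_0}2^{-j/2}<\delta/2$. Query the block $(1,\lfloor(1-\delta)k\rfloor)$ and the blocks

$$\big(4^j,\ \lceil2^{-j/2}k\rceil+2\big),\qquad j_0\le j\le\log_4k^3.$$

This uses at most $(1-\delta/2)k+O(\log k)\le k$ parameters for large $k$.

Let $\mu,\nu$ give the same answers, and put $L=\min\{L_\nu,k^3\}$, so that $d_\nu(L)\le1$. If $L\ge4^{j_0}$, Lemma 6 bounds $\int\phi(x/L)\,d(\nu-\mu)$ by $C(2^{-j_0}k^{-2}+k^{-3})$, and $2^{-j_0}\le\delta^2$. Otherwise Lemma 7 applies. In both cases, (2) gives

$$r(\nu)-r(\mu)\le\Big(\frac\beta{(1-\delta)^2}+C\delta^2+o(1)\Big)\frac1{k^2}.$$

The rates consistent with the answers thus lie in an interval of at most this length. Output its midpoint, multiplied by $n$, and take $\delta$ small. ∎

Theorems 1 and 2 together give the following.

**Corollary 1** For fixed $m>1$, if $k\to\infty$ and $n/k\to\infty$, then $k^2E_k(n,m)\to\beta/2$.

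*Remark 1* A block stands in for the quantities $\log\det(TI+A)$ and $\operatorname{tr}(TI+A)^{-j}$, $1\le j<K$. Both theorems remain true if these $K$ quantities can be requested directly at the cost of $K$ queries. For the lower bound, the $\tau$-derivative of $(s+t)^{-j}$ has at most one pole in the disk, of order at most $j+1$. It therefore suffices to repeat the corresponding zero of $B$.

## 5 Complex Parameters

The bound on $b'(0)$ in (7) fails for complex parameters, because $-\alpha$ can then approach the water level. This section determines how much is gained.

**Theorem 3** For all $n\ge1$, $m>1$, and $0<\varepsilon\le\frac12$, an adaptive method with at most $C\log^2(1/\varepsilon)$ complex queries has error at most $\varepsilon$ per dimension.

*Proof.* It suffices to achieve error $O(\varepsilon)$ for small $\varepsilon$. Put $\ell=\log(1/\varepsilon)$, and let $\mu$ be the eigenvalue distribution of $A$. After one query at $\alpha=1$, each value of

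$$\Lambda(z)=\int\log\frac{x-z}{x+1}\,d\mu(x),\qquad\operatorname{Im}z>0,$$

costs one query. For every $\mu$,

$$|\Lambda(z)|\le\pi+\log(1+|z|)+\log\Big(1+\frac{1+|z|}{\operatorname{Im}z}\Big).\tag{14}$$

*Step 1: interpolation.* Call a subset of $\{|z|\le10/\varepsilon,\ \operatorname{Im}z\ge\varepsilon^8\}$ a *piece* if its diameter is at most ten times its distance from $\mathbb R$. A piece is covered by $O(1)$ disks $|z-z_0|\le\operatorname{Im}z_0/10$ centered in it. By (14), $\Lambda=O(\ell)$ on the concentric disks of five times the radius. By Hermite's formula, interpolation at $N$ points of a small disk has error $O(\ell2^{-N})$ on that disk. So $O(\ell)$ queries determine $\Lambda$ on a piece to within $\varepsilon^8$.

*Step 2: locating the water level.* The primitive $\Theta(z)=\int_0^z\Lambda$ is continuous on the closed upper half-plane, and is $O((1+|z|)^2)$ uniformly in $\mu$. Since $\operatorname{Im}\Lambda(t+i0)=-\pi\mu(\{x<t\})$ almost everywhere,

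$$d_\mu(t)=t+\frac1\pi\operatorname{Im}\Theta(t)\qquad(t\in\mathbb R).$$

Starting from $[1,1/\varepsilon]$, we maintain an interval $[a,b]$ such that

$$d_\mu(a)\le1+\varepsilon,\qquad\text{and either }d_\mu(b)\ge1-\varepsilon\text{ or }b=1/\varepsilon.\tag{15}$$

Let $t$ be its midpoint and $w=(b-a)/4$. Let $g$ be the centered Gaussian density of variance $w^2/(8\ell)$, and put $\tilde d=\int d_\mu(t+u)g(u)\,du$. Since $d_\mu$ is nondecreasing and 1-Lipschitz,

$$d_\mu(t-w)-O(\varepsilon^3)\le\tilde d\le d_\mu(t+w)+O(\varepsilon^3).$$

By Cauchy's theorem,

$$\tilde d=t+\frac1\pi\operatorname{Im}\int_{\mathbb R}\Theta(t+u+iw)\,g(u+iw)\,du.$$

Here $|g(u+iw)|=\varepsilon^{-4}g(u)$, and the range $|u|>2w$ contributes $O(\varepsilon^{10})$. Knowing $\Theta$ to within $O(\varepsilon^7)$ on the segment $[a,b]+iw$ therefore gives $\tilde d$ to within $O(\varepsilon^3)$. If the estimate is at most one, replace $a$ by $t-w$. Otherwise replace $b$ by $t+w$. This preserves (15) and multiplies the length by $3/4$. After $O(\ell)$ rounds, $b-a\le\varepsilon$, and we stop.

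To obtain $\Theta$, integrate $\Lambda$ from $i\varepsilon^8$ to $i/\varepsilon$, then to the first segment, then along each segment and on to the next. The omitted integral from $0$ to $i\varepsilon^8$ is $O(\ell\varepsilon^8)$. The total path length is $O(1/\varepsilon)$, so the error is $O(\varepsilon^7)$. The initial path consists of $O(\ell)$ pieces, and each round adds $O(1)$ pieces. The cost is $O(\ell^2)$ queries.

*Step 3: evaluating the rate.* By (15), $b-a\le\varepsilon$, and the formula for $G_\mu'$ in Lemma 1, we have $0\le2r(\mu)-G_\mu(a)\le2\varepsilon$. Expanding the logarithm in powers of $a/x$ or $x/a$ verifies the identity

$$\phi(x/a)=1-\log a+\frac1\pi\int_0^\pi\operatorname{Re}\big[(1-e^{i\theta})\log(x-ae^{i\theta})\big]\,d\theta.$$

So $G_\mu(a)$ is a known constant plus an integral of $\Lambda$ over a semicircle. By (14), the two end arcs of angle $\varepsilon^2$ contribute $O(\ell\varepsilon^2)$. The rest consists of $O(\ell)$ pieces, and costs another $O(\ell^2)$ queries. ∎

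**Theorem 4** For all $m>1$, $k\ge1$, and $n\ge4k+6$,

$$E_k^{\mathbb C}(n,m)\ge\min\{1,m-1\}^2\,e^{-C\sqrt k}.$$

*Proof.* Put $N=2k+2$, $h=N^{-1/2}$, and

$$P(t)=\prod_{j=1}^N(\gamma e^{-jh}+t),\qquad Q(t)=P(t)+P(-t)>0.$$

The error of Newman's rational approximation [13] to $|t|$ is

$$e(t)=|t|-t\,\frac{P(t)-P(-t)}{Q(t)}=\frac{2|t|P(-|t|)}{Q(t)}.$$

For $0\le j\le N$, let $I_j=\{\gamma e^{-uh}:j+\frac14\le u\le j+\frac34\}$. On $I_j$, the sign of $e$ is $(-1)^j$, and

$$\frac{|P(-t)|}{P(t)}=\prod_{i=1}^N\tanh\frac{|u-i|h}2\ge\prod_{l\ge1}\tanh^2\frac{lh}8\ge e^{-2\pi^2/h}.$$

The last step uses $\int_0^\infty\log\tanh v\,dv=-\pi^2/8$. Since $Q(t)\le2P(|t|)$, we have $|e|\ge\gamma e^{-C\sqrt k}$ on every $I_j$. Each $I_j$ also has length at least $\gamma e^{-C\sqrt k}$.

Consider the $n_1=2N+1=4k+5$ disjoint windows

$$1-I_0,\ \dots,\ 1-I_{N-1},\ 1+I_N,\ \dots,\ 1+I_0,$$

listed from left to right. The sign of $e(s-1)$ alternates along them and is positive on the last one. Let $\Pi_0$ be the monic polynomial whose zeros are their midpoints, and let $\sigma_0$ be uniform on these zeros. Apply Lemma 3 with

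$$1-p=\frac{n_1}n\Big\lfloor\frac{n-1}{n_1}\Big\rfloor\in\Big[\frac12,1\Big).$$

Then $\bar\sigma_0$ is the eigenvalue distribution of an $n\times n$ matrix. Run the method on this matrix, put $t_j=\alpha_j/L$, and define

$$S(s)=s\,Q(s-1)\prod_{j=1}^k(s+t_j)(s+\bar t_j),\qquad\Pi_v=\Pi_0+vS.$$

The polynomial $S$ is positive on $(0,\infty)$ and has degree $n_1-2$.

Increase $v$ from zero. The zeros $s_i(v)$ of $\Pi_v$ stay real and simple while they remain in their windows. Stop when one of them first reaches an endpoint. This must happen, because the coefficients of $\Pi_v$ are unbounded.

The sum of the zeros is constant, by the degree of $S$. Each $\Pi_v(-t_j)$ is also constant, and so, by continuity, is $\sum_i\log(s_i+t_j)$. Thus the trace and all the answers remain unchanged.

Since $\phi'(s)=(s+1-|s-1|)/(2s)$, the function

$$U(s)=S(s)\Big(\phi'(s)+\frac{e(s-1)}{2s}\Big)$$

is a polynomial of degree at most $n_1-2$. Lagrange interpolation gives $\sum_iU(s_i)/\Pi_v'(s_i)=0$. Using $\dot s_i=-S(s_i)/\Pi_v'(s_i)$, we obtain

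$$\frac d{dv}\sum_i\phi(s_i)=\sum_i\frac{e(s_i-1)S(s_i)}{2s_i\Pi_v'(s_i)}=\sum_i\frac{|e(s_i-1)|}{2s_i}\,|\dot s_i|.$$

The last equality holds because $e(s_i-1)$ and $\Pi_v'(s_i)$ have the same sign. One zero travels half of its window, so $\sum_i\phi(s_i)$ increases by at least $\gamma^2e^{-C\sqrt k}$.

By (5), the rates of the initial and final matrices differ by at least $\gamma^2e^{-C\sqrt k}/(4n_1)$ per dimension. The method returns the same output on both. Enlarging $C$ completes the proof. ∎

**Corollary 2** Fix $m>1$. For all sufficiently large $n$ and sufficiently small $\varepsilon$, the least number of queries that guarantees error $\varepsilon$ per dimension is

$$\Theta\big(\min\{n,\varepsilon^{-1/2}\}\big)\ \text{ with real parameters},\qquad\Theta\big(\min\{n,\log^2(1/\varepsilon)\}\big)\ \text{ with complex parameters}.$$

The constants depend only on $m$.

*Proof.* Any $n$ distinct positive parameters determine the monic polynomial $\det(\alpha I+A)$, and hence $R(D)$. The other upper bounds are Theorems 2 and 3. For the lower bounds, apply Theorem 1 or Theorem 4 with $k$ a sufficiently small multiple of the stated minimum. ∎

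## 6 Conclusions

When $k$ and $n/k$ are large, the best deterministic use of $k$ real regularized log-determinants has worst-case error $(\beta/2+o(1))k^{-2}$ per dimension. No tuning rule improves this constant, and a fixed cluster of parameters at $\alpha=1$, with a small fraction of larger ones, attains it. Complex parameters reduce the error to $\exp(-\Theta(\sqrt k))$.

These results concern one distortion level and count exact evaluations. They do not bound arithmetic cost, and the upper bounds make no claim of numerical stability. Randomized methods and the sharp constant in the complex exponent remain open.
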